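# The computational limits of selective inference on biclusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective test assesses a bicluster conditionally on the event that it was selected. For the largest average $k\times l$ submatrix of an $n\times n$ Gaussian matrix, $k\le l$, an exact selective test has asymptotically full power once the signal per entry reaches $30\sqrt{\log n/k}$. That test searches over all submatrices, and we ask what is possible in polynomial time. Suppose $k\ge\sqrt n$. Under the planted clique conjecture, every polynomial-time test that is conditionally valid for all mean matrices has asymptotic power at most its level, from the signal strength above up to $n^{-\varepsilon}\sqrt{n/(kl)}$. This holds even though the test is handed the selected submatrix. A spectral test matches the bound up to the factor $n^{\varepsilon}$ and logarithms. For sufficiently elongated biclusters, selective inference is thus intractable where detection and localization take linear time. We also determine the threshold for $l\le\sqrt n$, and for square biclusters when validity is required only in the single-bicluster model.

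## 1 Introduction

Biclustering searches a data matrix for rows and columns whose common entries are unusually large, such as genes that are overexpressed in a group of samples. Any matrix contains a best bicluster, so a claim of significance has to account for the search. We work with

$$X=M+Z\in\mathbf R^{n\times n},\qquad Z_{ij}\ \text{independent } \mathcal N(0,1).$$

Let $\mathscr S$ be the set of pairs $S=(I,J)$ of subsets of $[n]$ with $|I|=k$ and $|J|=l$, where $k\le l\le n/2$. Write $v_S=\mathbf 1_I\mathbf 1_J^T/\sqrt{kl}$ and $T_S=\langle v_S,X\rangle$. The *largest average submatrix* $\hat S$ maximizes $T_S$, and $\mathcal E_S=\{\hat S=S\}$ is the selection event.

A test receives $X$ and the selected submatrix $S$, and rejects with probability $\psi(X,S)$. It is *selective at level* $\alpha\in(0,1)$ if

$$\mathbf E_M[\psi(X,S)\mid\mathcal E_S]\le\alpha\quad\text{for all }S\text{ and all }M\text{ with }\langle v_S,M\rangle=0.\tag{1.1}$$

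Its *power* is $\mathbf E\,\psi(X,\hat S)$ when there is one embedded bicluster $S_0=(I_0,J_0)\in\mathscr S$:

$$M=\mu\mathbf 1_{I_0}\mathbf 1_{J_0}^T=\theta v_{S_0},\qquad\theta=\mu\sqrt{kl}.\tag{1.2}$$

Lee, Sun and Taylor [13] constructed an exact selective test with full asymptotic power at the minimax rate for localization. Their p-value involves a second optimization over $\mathscr S$, after $\hat S$ has been found. One might hope that another test avoids this cost, since the bicluster is already known and its score is far above the noise.

Our main result is that no test does, unless planted cliques can be detected in polynomial time. After reviewing related work, we show the following in section 2.

1. Under the planted clique conjecture, polynomial-time selective tests have trivial power from the minimax rate up to $n^{-\varepsilon}\mu_\star$, where
$$\mu_\star=\sqrt{n/(\bar k\,\bar l)},\qquad\bar k=\max(k,\sqrt n),\quad\bar l=\max(l,\sqrt n).$$
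2. A simple test attains this threshold, up to logarithms, when $k\ge\sqrt n$ or $l\le\sqrt n$. This covers all square biclusters.
3. Selective inference can need polynomially more signal than finding the bicluster. For $k=n^{1/2}$ and $l=n^{3/4}$, linear-time localization succeeds at $\mu\approx n^{-1/4}$, whereas $\mu_\star=n^{-1/8}$.

Section 3 gives the reduction behind the lower bound, which applies to general scan statistics. Section 4 treats two relaxations of (1.1). Proofs are in the appendix.

### 1.1 Related work

Criterion (1.1) is the selective type I error of Fithian, Sun and Taylor [7], and the test in [13] rests on the polyhedral lemma of Lee et al. [12]. Conditioning has known statistical costs, such as intervals of infinite expected length [9, 10]; see [15] for a review. We know of no earlier computational lower bound on the power of selective tests.

Lee, Sun and Taylor divide the analysis of a matrix into detection, localization and selective inference. The complexity of the first two tasks has been studied closely. Following Berthet and Rigollet [1], Ma and Wu [14] derived the computational threshold for detection from the planted clique conjecture. Localization is studied in [5, 6, 11]. Brennan, Bresler and Huleihel [3] proved that signed sparse rank-one signals are hard to detect below the spectral threshold. Bresler and Jiang [4] separated detection from refutation.

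We borrow several devices from this literature:

- converting edges to Gaussians [14, 3] and cloning Gaussian observations [3];
- spreading a signal with a contraction [2], in particular a centered random one [4];
- averaging over rerandomized instances to amplify an advantage, in the spirit of Hirahara and Shimizu [8].

These devices produce a hidden signal in independent noise. Condition (1.1) instead constrains a test under a conditional law, in which the hidden signal must almost exactly tie with the selected bicluster. The new ingredient is a way to create that tie without knowing where the signal is.

## 2 The signal strength required by tractable selective tests

Throughout, $\alpha$ is fixed, $n\to\infty$, $L=\log n$, and $\bar\Phi$ is the standard normal tail function. A sequence of randomized algorithms, one for each input size, is *tractable* if its running time is polynomially bounded. Parameters such as $k,l,\mu$ may be built into the algorithms. As in [3], we allow exact sampling of continuous variables and ignore rounding.

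### 2.1 A tractable test for the largest average submatrix

We start from the test of [13]. Let $R=X-T_Sv_S$, which is independent of $T_S$. Up to a null set, $\mathcal E_S=\{T_S\ge V\}$, where

$$V=\max_{S'\ne S}\frac{\langle v_{S'},R\rangle}{1-\langle v_{S'},v_S\rangle}.$$

If $\langle v_S,M\rangle=0$, the p-value $\bar\Phi(T_S)/\bar\Phi(V)$ is therefore uniform given $\mathcal E_S$. Replacing $V$ by an upper bound increases the p-value and preserves (1.1).

To find such a bound, let $S'=(I',J')$, $x=|I\setminus I'|/k$, $y=|J\setminus J'|/l$ and $d(S,S')=x+y$. Then

$$\tfrac12d(S,S')\le\max(x,y)\le1-\langle v_{S'},v_S\rangle\le d(S,S').\tag{2.1}$$

The vectors $a=\mathbf 1_{I'}-\mathbf 1_I$ and $b=\mathbf 1_{J'}-\mathbf 1_J$ have $2xk$ and $2yl$ nonzero entries, each equal to $\pm1$. Since $\mathbf 1_I^TR\mathbf 1_J=0$,

$$\sqrt{kl}\,\langle v_{S'},R\rangle=a^TR\mathbf 1_J+\mathbf 1_I^TRb+a^TRb.$$

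Hölder's inequality and (2.1) give $V\le\bar V$ for every $X$, where

$$\bar V=2\sqrt{\tfrac kl}\,\|R\mathbf 1_J\|_\infty+2\sqrt{\tfrac lk}\,\|R^T\mathbf 1_I\|_\infty+\min\Big(2\|R\|_{\rm op},\ 4\sqrt{kl}\max_{i,j}|R_{ij}|\Big).$$

Similar quantities certify the exactness of convex relaxations [6].

**Theorem 2.1.** *Both tests below are selective at level $\alpha$ for every $n$. Suppose $\mu\ge30\sqrt{L/k}$ in (1.2). Then $\mathbf P(\hat S=S_0)\to1$, and:*

*(a) the test that rejects when $\bar\Phi(T_S)/\bar\Phi(V)\le\alpha$ has power tending to one;*

*(b) the tractable test that rejects when $\bar\Phi(T_S)/\bar\Phi(\bar V)\le\alpha$ has power tending to one if also $\mu\ge30\min\big(\sqrt{n/(kl)},\sqrt L\big)$.*

For $k=l$, part (a) is due to [13], with a better constant.

### 2.2 Power below the computational threshold

The lower bound uses a weak form of the planted clique conjecture.

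**Hypothesis PC.** *Let $\varepsilon>0$ and $\kappa_N\le N^{1/2-\varepsilon}$. Consider testing $G(N,\frac12)$ against the same graph with a clique planted on $\kappa_N$ uniformly chosen vertices. For every tractable test, the sum of the two error probabilities has positive limit inferior.*

**Theorem 2.2.** *Assume Hypothesis PC. Fix $\varepsilon>0$ and suppose*

$$30\sqrt{L/k}\le\mu\le n^{-\varepsilon}\mu_\star.\tag{2.2}$$

*Then every tractable test that is selective at level $\alpha$ has power at most $\alpha+o(1)$.*

In this range the exact test has power tending to one, while no tractable selective test improves on rejecting at random. The same conclusion applies to intervals. A tractable interval for $\langle v_{\hat S},M\rangle$ with conditional coverage $1-\alpha$ at every $M$ must contain zero with probability at least $1-\alpha-o(1)$.

We have $\mu_\star=\sqrt{n/(kl)}$ if $k\ge\sqrt n$, and $\mu_\star=1$ if $l\le\sqrt n$. In both cases Theorem 2.1(b) shows that the exponent in (2.2) is sharp. For elongated biclusters, the threshold lies above those of the neighboring problems.

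**Corollary 2.3.** *Let $k\ge\sqrt n$ and $l\ge\sqrt{nk}$, and suppose (2.2) holds. In time $O(n^2)$, and with probability tending to one, one can detect the signal, output $\hat S=S_0$, and reject $\langle v_{\hat S},M\rangle=0$ with an unconditionally valid test. Under Hypothesis PC, every tractable selective test has power at most $\alpha+o(1)$.*

Here the two ends of the range (2.2) differ by a factor of order $n^{-\varepsilon}\sqrt{n/(lL)}$.

## 3 General scan statistics

The lower bound comes from a principle that does not involve matrices. Let $\mathcal C$ be a finite set of unit vectors in $\mathbf R^m$, with $m\le n^2$. We observe $X\sim\mathcal N(M,I)$ and select the $v\in\mathcal C$ that maximizes $\langle v,X\rangle$. Fix $v_0\in\mathcal C$, let $\mathcal E$ be the event that $v_0$ is selected, and let $L^2\le\theta\le n$. Fix also a sequence $\eta_n\to0$.

**Definition 3.1.** A vector $h$ is a *rival* if there is $v_1\in\mathcal C$ with the following properties.

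1. $\langle v_0,v_1\rangle=\langle v_0,h\rangle=0$, $\langle v_1,h\rangle=1$ and $\|h-v_1\|\le\eta_n$.
2. Let $Z^\perp$ be standard Gaussian on $\{v_0,v_1\}^\perp$. With probability at least $1-\eta_n$, for all $t_0,t_1\in[\theta-L,\theta+L]$, every maximizer of the scan at the point
$$t_0v_0+t_1v_1+\theta(h-v_1)+Z^\perp$$
is $v_0$ or $v_1$.

A test $\psi:\mathbf R^m\to[0,1]$ is *valid against* $h$ if $\mathbf E_M[\psi\mid\mathcal E]\le\alpha$ for the means $M=\theta h+tv_1$ with $|t-\theta|\le L$.

These means are orthogonal to $v_0$, so a selective test is valid against every rival. Under them, $v_1$ has expected score about $2\theta$ and $v_0$ has expected score zero. Given that $v_0$ wins nonetheless, the two scores meet near $\theta$.

**Lemma 3.2.** *Let $Q_h$ be the law of*

$$Tv_0+(T-\Delta)v_1+\theta(h-v_1)+Z^\perp,$$

*where $T\sim\mathcal N(\theta,1)$, $\Delta$ is exponential with rate $\theta$, and $T,\Delta,Z^\perp$ are independent. If $\psi$ is valid against the rival $h$, then $\mathbf E_{Q_h}\psi\le\alpha+o(1)$, uniformly in $h$ and $\psi$.*

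A powerful selective test thus distinguishes $\mathcal N(\theta v_0,I)$ from $Q_h$. This does not yet make it a detector of hidden signals. Under $Q_h$ the two scores agree to within $O(1/\theta)$. If a hidden signal is planted in independent noise, such a tie has probability $O(1/\theta)$, and the test may behave arbitrarily the rest of the time.

We create the tie by mixing an input $Y$ with fresh noise and rotating the mixture through a very small angle. If $Y$ contains a strong enough rival, the rotation carries the hidden score past the score of $v_0$. At the crossing, the test must behave as it does under the null. If $Y$ is pure noise, a slightly smoothed version of the test hardly moves.

Fix $\gamma>0$, and put $\beta=1/(\theta L)$ and $w=1/(\theta L^2)$. For independent standard Gaussian vectors $W,W'$, define

$$g(u)=\mathbf E_{W'}\,\psi(\theta v_0+u\cos\beta+W'\sin\beta),\qquad U(\varphi)=Y\sin\varphi+W\cos\varphi,$$

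$$D(Y,\varphi_0)=\mathbf E_W\min_{j\in\mathbf Z,\ |j|\le n}g\big(U(\varphi_0+jw/n)\big).$$

The sweep $w$ is much smaller than the smoothing $\beta$, which is much smaller than the width $1/\theta$ of the tie.

---

**Algorithm 1** Sweeping for a tie

1. Apply an orthogonal matrix with constant positive first column to the list formed by the input and $\lceil L\rceil-1$ fresh standard Gaussian vectors. This yields $\lceil L\rceil$ vectors $Y$.
2. For each $Y$, and each multiple $\varphi_0$ of $w/n$ in $[0,2/L^3]$, estimate $D(Y,\varphi_0)$. Use $n$ draws of $W$, and $n$ runs of $\psi$ for each value of $g$.
3. Raise an alarm if some estimate is below $\alpha+2\gamma$.

---

**Theorem 3.3.** *Let $\psi$ be tractable, with $\mathbf E\,\psi(\theta v_0+Z)\ge\alpha+5\gamma$. Then Algorithm 1 is tractable and has the following properties.*

*(a) On input $\mathcal N(0,I)$, it raises an alarm with probability at most $e^{-cL^2}$ for large $n$, where $c=c(\gamma)>0$.*

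*(b) Suppose $\psi$ is valid against a rival $h$, and $\theta L^4\le\lambda\le n$. On input $\mathcal N(\lambda h,I)$, it raises an alarm with probability $1-o(1)$, uniformly in $h$ and $\lambda$.*

The theorem needs no complexity assumption, and the algorithm does not use $\mathcal C$, $h$ or $\lambda$. To prove Theorem 2.2, we turn a planted clique into a rival that resembles a bicluster with its row and column means removed. Row sums can then find the visible bicluster while missing the rival.

## 4 Extensions to weaker validity requirements

### 4.1 A single embedded submatrix

An analyst who trusts the single-bicluster model of [13] needs (1.1) only for $M=\theta_1v_{S_1}$, with $\theta_1\ge0$ and $S_1\in\mathscr S$. Call such a test *model-selective*. A barrier remains, and it is located at the detection threshold of Ma and Wu.

**Theorem 4.1.** *Let $k=l$ and $\mu\ge40\sqrt{L/k}$.*

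*(a) Assume Hypothesis PC. If $\mu\le n^{-\varepsilon}\min(1,n/k^2)$ for a fixed $\varepsilon>0$, every tractable model-selective test has power at most $\alpha+o(1)$.*

*(b) If $\mu\ge30\sqrt L$ or $\mu k^2/n\to\infty$, some tractable model-selective test has power tending to one.*

For $k\ge\sqrt n$, trusting the model therefore lowers the threshold from $\sqrt n/k$ to $\max(k^{-1/2},n/k^2)$, up to factors $n^{o(1)}$.

### 4.2 Discarding unlikely selection events

Another option is to require (1.1) only when $\mathbf P_M(\mathcal E_S)\ge e^{-H}$. The Bonferroni-type test that rejects when $T_S\ge\sqrt{2H+2\log(1/\alpha)}$ meets this requirement. In the range (2.2), its power tends to one if $\theta\ge2\sqrt H$.

The proof of Theorem 2.2 uses only null means with $\mathbf P_M(\mathcal E_S)\ge e^{-2\theta^2}$; see (B.1). The theorem therefore persists under the weaker requirement whenever $\theta\le\sqrt{H/2}$. Under Hypothesis PC and within (2.2), no tractable test improves on this Bonferroni threshold by more than a constant factor.

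## 5 Conclusion

Conditioning on the optimality of a bicluster obliges a test to rule out hidden rivals. Under the planted clique conjecture, this determines the signal strength needed in polynomial time when $k\ge\sqrt n$ or $l\le\sqrt n$. For $k<\sqrt n<l$, our upper and lower bounds do not match in general.

The lower bounds concern conditioning on the exact maximizer. They do not cover conditioning on the output of a fast heuristic, or selection from a deliberately noised copy of the data [17, 18]. Our results give a computational reason to prefer those approaches.

## Appendix

We write "w.h.p." for "with probability tending to one". We use the inequality $\bar\Phi(u+z)\le e^{-z^2/2}\bar\Phi(u)$ for $u,z\ge0$.

### A Proofs of Theorem 2.1 and Corollary 2.3

**Lemma A.1.** *Fix $S$ and let $n\ge3$. With probability at least $1-3/n^2$,*

$$\langle v_{S'}-v_S,Z\rangle\le4\,d(S,S')\sqrt{lL}\quad\text{for all }S'.$$

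*Proof.* At most $n^{2(i+j)}$ submatrices $S'$ arise by replacing $i$ rows and $j$ columns of $S$. For these, $d=d(S,S')\ge(i+j)/l$, and the left side has variance at most $2d$ by (2.1). Each inequality fails with probability at most $e^{-4dlL}\le n^{-4(i+j)}$. Finally, $\sum_{i+j\ge1}n^{-2(i+j)}\le3/n^2$. ∎

*Proof of Theorem 2.1.* Validity was shown in section 2.1. Take $S=S_0$ and $Z_0=\langle v_S,Z\rangle$, so that $T_S=\theta+Z_0$ and $R=Z-Z_0v_S$. By Lemma A.1 and (2.1), w.h.p.

$$V=Z_0+\max_{S'\neq S}\frac{\langle v_{S'}-v_S,Z\rangle}{1-\langle v_{S'},v_S\rangle}\le Z_0+8\sqrt{lL}.$$

Since $\theta\ge30\sqrt{lL}$, we have $\hat S=S_0$ w.h.p., and the p-value tends to zero in probability. This proves (a).

The matrix $R$ is centered Gaussian with covariance at most the identity. Union bounds give, w.h.p.,

$$\|R\mathbf 1_J\|_\infty\le2\sqrt{lL},\qquad\|R^T\mathbf 1_I\|_\infty\le2\sqrt{kL},\qquad\max|R_{ij}|\le2.5\sqrt L.$$

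Also $\|R\|_{\rm op}\le\|Z\|_{\rm op}+|Z_0|\le2.5\sqrt n$ w.h.p. Hence

$$\bar V\le8\sqrt{lL}+10\min(\sqrt n,\sqrt{klL})\le0.6\,\theta,$$

which proves (b). The last display also holds if $\|R\|_{\rm op}$ is replaced by an upper bound accurate to a factor of two. ∎

*Proof of Corollary 2.3.* The sum of all entries has mean $\mu kl\ge30n\sqrt L$ and standard deviation $n$, so it detects the signal.

The noise in every row sum is at most $2\sqrt{nL}$ in absolute value w.h.p., while $\mu l\ge30\sqrt{nL}$. So the $k$ largest row sums identify $I_0$. Likewise $\mu k\ge30\sqrt{kL}$, so the $l$ largest column sums over $I_0$ identify $J_0$.

The Bonferroni threshold $\sqrt{2\log(|\mathscr S|/\alpha)}$ is at most $3\sqrt{lL}$ for large $n$, and $T_{S_0}$ exceeds it w.h.p. The last claim is Theorem 2.2. ∎

### B Proofs for section 3

All error terms below are uniform in $h$, $\lambda$ and $\psi$.

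*Proof of Lemma 3.2.* For $|\zeta|\le L/2$, let $M=\theta h+(\theta+2\zeta)v_1$ and $T_i=\langle v_i,X\rangle$. Then

$$X=T_0v_0+T_1v_1+\theta(h-v_1)+Z^\perp,$$

where $T_0\sim\mathcal N(0,1)$, $T_1\sim\mathcal N(2\theta+2\zeta,1)$ and $Z^\perp$ are independent.

Let $\mathcal E'=\{T_0\ge T_1\}$, which contains $\mathcal E$. Given $\mathcal E'$, the variables $\bar T=(T_0+T_1)/2$, $\Delta=T_0-T_1$ and $Z^\perp$ remain independent. Moreover $\bar T\sim\mathcal N(\theta+\zeta,\frac12)$, and $\theta\Delta$ has density proportional to

$$\exp\big(-(1+\zeta/\theta)z-z^2/(4\theta^2)\big),\qquad z\ge0.$$

Since $L/\theta\to0$, this density converges in $L^1$ to $e^{-z}$, uniformly in $\zeta$.

In particular, given $\mathcal E'$, both scores lie in $[\theta-L,\theta+L]$ w.h.p. Property 2 of a rival then gives $\mathbf P_M(\mathcal E\mid\mathcal E')=1-o(1)$. It follows that $\mathbf E_M[\psi\mid\mathcal E']\le\alpha+o(1)$, and that for large $n$

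$$\mathbf P_M(\mathcal E)=(1-o(1))\,\bar\Phi\big(\sqrt2(\theta+\zeta)\big)\ge e^{-2\theta^2}.\tag{B.1}$$

Average the conditional laws given $\mathcal E'$ over $\zeta\sim\mathcal N(0,\frac12)$ restricted to $|\zeta|\le L/2$. Up to $o(1)$ in total variation, $\bar T$ becomes $\mathcal N(\theta,1)$ and $\Delta$ becomes an independent exponential with rate $\theta$. Finally $T_0=\bar T+\Delta/2$. Removing the shift $\Delta/2$ changes the law of $(T_0,\Delta)$ by at most $\mathbf E\Delta=1/\theta$. The resulting law of $X$ is $Q_h$. ∎

*Proof of Theorem 3.3.* There are at most $n^2$ values of $\varphi_0$, so the algorithm is tractable. Apply Hoeffding's inequality to the estimates of $g$ and to the averages over $W$. Except with exponentially small probability, all estimates of $D$ have error less than $\gamma$.

On input $\mathcal N(\lambda h,I)$, step 1 produces independent vectors with law $\mathcal N(\lambda'h,I)$, where $\lambda'=\lambda/\sqrt{\lceil L\rceil}$. We analyze one such vector $Y$.

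**Part (a).** Let $Y$ be standard Gaussian and fix $\varphi_0$. Differentiating the Gaussian density gives

$$\nabla g(u)=\cot\beta\ \mathbf E\big[W'\,\psi(\theta v_0+u\cos\beta+W'\sin\beta)\big],$$

so $\|\nabla g\|\le1/\beta$. With $\rho=\cos\beta\sin\varphi_0$, we have

$$\mathbf E_W\,g(U(\varphi_0))=\mathbf E_W\,\psi\big(\theta v_0+\rho Y+\sqrt{1-\rho^2}\,W\big).$$

By the same calculation, this function of $Y$ is $3/L^3$-Lipschitz. Its mean is at least $\alpha+5\gamma$. By Gaussian concentration, it is at least $\alpha+4\gamma$ except with probability $e^{-\gamma^2L^6/18}$.

To control the sweep we use the rotation argument of Maurey and Pisier [16]. For every $s$, the vectors $U(s)$ and $U'(s)$ are independent standard Gaussians. Also

$$g(U(\varphi_0))-g(U(\varphi))=\int_\varphi^{\varphi_0}\langle\nabla g(U(s)),U'(s)\rangle\,ds.$$

For $|\varphi-\varphi_0|\le w$, Jensen's inequality bounds the moment generating function of this difference at $t$ by $e^{t^2w^2/(2\beta^2)}=e^{t^2/(2L^2)}$.

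Let $F$ be the largest of the $2n+1$ differences in the sweep. A second use of Jensen's inequality gives

$$\mathbf E_Y\,e^{t\,\mathbf E_WF}\le(2n+1)e^{t^2/(2L^2)}.$$

Taking $t=\gamma L^2$ shows that $\mathbf E_WF\le\gamma$ except with probability $(2n+1)e^{-\gamma^2L^2/2}$.

Outside the two exceptional events, $D(Y,\varphi_0)\ge\alpha+3\gamma$. A union bound over $\varphi_0$ and the vectors $Y$ proves (a).

**Part (b).** Now $Y=\lambda'h+Z$ with $\theta L^3\le\lambda'\le n$. As $\varphi_0$ runs over its grid, $\lambda'\cos\beta\sin\varphi_0$ increases from zero to beyond $\theta$, in steps of at most $w$. Fix $\varphi_0$ for which it is within 1 of $\theta$.

Write $Z_i=\langle v_i,Z\rangle$ and $W_i=\langle v_i,W\rangle$. Before $W'$ is added, the scores of $v_0$ and $v_1$ are

$$t_0(\varphi)=\theta+\cos\beta\,(Z_0\sin\varphi+W_0\cos\varphi),$$
$$t_1(\varphi)=\cos\beta\,\big((\lambda'+Z_1)\sin\varphi+W_1\cos\varphi\big).$$

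For the analysis, draw an independent exponential $\Delta$ with rate $\theta$. Let $\varphi_*$ be the point of the sweep at which $t_1$ is closest to $t_0(\varphi_0)-\Delta$.

This target is within $O_P(1)$ of $t_1(\varphi_0)$. W.h.p., $t_1'\in[\lambda'/2,2\lambda']$ throughout the sweep. Then $t_1$ moves by at least $\lambda'w/2\ge L/2$ in each direction, in steps of at most $2w$. Therefore

$$t_1(\varphi_*)=t_0(\varphi_0)-\Delta+O_P(w),\qquad t_0(\varphi_*)=t_0(\varphi_0)+O_P(w).$$

The first relation also gives $c_*:=\lambda'\cos\beta\sin\varphi_*=\theta+O_P(1)$.

Set $X_*=\theta v_0+U(\varphi_*)\cos\beta+W'\sin\beta$. By the definition of $D$,

$$\mathbf E\,D(Y,\varphi_0)\le\mathbf E\,\psi(X_*).$$

We claim that the law of $X_*$ is within $o(1)$ of $Q_h$ in total variation.

Condition on $Z_0,Z_1,W_0,W_1,\Delta$, which determine $\varphi_*$. The two scores of $X_*$ are then independent Gaussians with means $t_0(\varphi_*),t_1(\varphi_*)$ and standard deviation $\sin\beta$. The orthogonal part is independent of them, with the law of $c_*(h-v_1)+Z^\perp$. Replace these three means by

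$$t_0(\varphi_0),\qquad t_0(\varphi_0)-\Delta,\qquad\theta(h-v_1).$$

The conditional total variation error is $O_P(w/\beta+\eta_n)=o_P(1)$. It is bounded by one, so the unconditional error is $o(1)$.

After this replacement, with $W_i'=\langle v_i,W'\rangle$, the score of $v_0$ is $t_0(\varphi_0)+W_0'\sin\beta$. It is exactly $\mathcal N(\theta,1)$ and independent of $\Delta$. The difference of the scores is $\Delta+(W_0'-W_1')\sin\beta$. Shifting $\Delta$ by $z$ changes its law by at most $\theta|z|$ in total variation. Conditioning on all variables except $\Delta$, we may therefore remove this shift at a cost of $O(\theta\beta)=o(1)$. This proves the claim.

Lemma 3.2 now gives $\mathbf E\,D(Y,\varphi_0)\le\alpha+o(1)$. By Markov's inequality, $D(Y,\varphi_0)\le\alpha+\gamma$ with probability at least $\gamma/2$ for large $n$. W.h.p. this occurs for one of the $\lceil L\rceil$ independent vectors, and the alarm is raised. ∎

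### C Proof of Theorem 2.2

Relabel so that $S_0=([k],[l])$. We apply section 3 with $\mathcal C=\{v_S:S\in\mathscr S\}$ and $v_0=v_{S_0}$. Condition (2.2) implies

$$k\ge n^{2\varepsilon},\qquad\bar l\le n^{1-2\varepsilon},\qquad n^\varepsilon\le30\sqrt{lL}\le\theta\le\sqrt n.\tag{C.1}$$

Put $\delta=n^{-\varepsilon/3}$. Call $a\in\mathbf R^n$ a *$k$-profile* if it vanishes on $[k]$ and there is a set $I_1$ of size $k$ such that

$$1-\delta\le a_i\le2L\ \text{ on }I_1,\qquad-\delta\le a_i\le0\ \text{ off }I_1,$$
$$\sum_{i\in I_1}a_i=k,\qquad\|a-\mathbf 1_{I_1}\|\le\delta\sqrt k.$$

**Lemma C.1.** *Assume (C.1) and let $n$ be large. If $a$ is a $k$-profile and $b$ is an $l$-profile, then $h=ab^T/\sqrt{kl}$ is a rival, with $\eta_n=3\delta$.*

*Proof.* Let $S_1=(I_1,J_1)$ be given by the two profiles, and put $v_1=v_{S_1}$. It shares no row or column with $S_0$. Property 1 follows directly, with $\|h-v_1\|\le\delta(1+\delta)+\delta$.

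For property 2, we first show that for every $S=(I,J)$ there is $i\in\{0,1\}$ with

$$\langle v_S,v_0+h\rangle\le1-d(S,S_i)/6.\tag{C.2}$$

Let $x,y$ be the fractions of the rows and columns of $S$ outside $S_0$. Define $x',y'$ likewise for $S_1$, and put $d=x+y$ and $d'=x'+y'$. Disjointness gives $x+x'\ge1$ and $y+y'\ge1$.

The left side of (C.2) is $(1-x)(1-y)+\bar a\bar b$, where $\bar a$ is the average of $a$ over $I$ and $\bar b$ is the average of $b$ over $J$. The profile conditions give

$$|\bar a|\le1-(1-\delta)x'\le x+\delta,\qquad|\bar a|\le2Lx,$$

and similarly for $\bar b$. Consequently

$$\bar a\bar b\le xy+2L\delta d\qquad\text{and}\qquad\bar a\bar b\le(1-x')(1-y')+\delta d'.$$

There are three cases.

- If $d\le1$, then $2xy\le d/2$. The left side of (C.2) is at most $1-d+2xy+2L\delta d\le1-d/3$.
- If $d'\le1$, use $(1-x)(1-y)\le x'y'$. The left side is at most $1-d'+2x'y'+\delta d'\le1-d'/3$.
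- If both distances exceed 1, it is at most $\frac14+\frac14+2\delta\le1-d/6$.

This proves (C.2).

Realize $Z^\perp$ as the projection of a standard Gaussian matrix $Z$. The point in property 2 equals

$$\theta(v_0+h)+Z+c_0v_0+c_1v_1,\qquad c_j=t_j-\theta-\langle v_j,Z\rangle.$$

With probability $1-O(n^{-2})$, Lemma A.1 holds at both $S_0$ and $S_1$, and $|c_j|\le2L$ for all admissible $t_0,t_1$.

For $i,j\in\{0,1\}$ we have $\langle v_i,v_0+h\rangle=1$ and $|\langle v_S-v_i,v_j\rangle|\le d(S,S_i)$. Let $S\notin\{S_0,S_1\}$ and take $i$ from (C.2). The score of $S$ minus the score of $S_i$ is at most

$$d(S,S_i)\big(-\theta/6+4\sqrt{lL}+4L\big)<0.\qquad∎$$

*Proof of Theorem 2.2.* Suppose the conclusion fails. Since $\hat S=S_0$ w.h.p., there is $\gamma>0$ such that $\mathbf E\,\psi(\theta v_0+Z,S_0)\ge\alpha+5\gamma$ for infinitely many $n$. Along these $n$, we detect a planted clique of size $\kappa=\lceil n^{(1-\varepsilon)/2}\rceil$ in an $n$-vertex graph.

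**Step 1: Gaussian entries.** Take two disjoint sets of $N=\lfloor n/2\rfloor$ vertices and keep the edges between them. If there is a planted clique, its intersections $K_1,K_2$ with these sets have sizes in $[\kappa/3,\kappa]$ w.h.p.

Let $f$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(1/L,1)$ conditioned on $[-L/2,L/2]$. Then $f_1/f\le e^{1/2}(1+o(1))\le2$, so $f_0=2f-f_1$ is a density.

Replace each edge by a draw from $f_1$ and each non-edge by a draw from $f_0$. Both can be drawn by rejection sampling from $f$, stopped after $n$ trials at negligible cost in total variation. Without a clique, the resulting matrix $G$ is standard Gaussian. With a clique, its law given $K_1,K_2$ is within $o(1)$ of that of $\mathbf 1_{K_1}\mathbf 1_{K_2}^T/L$ plus standard Gaussian noise.

**Step 2: spreading the signal.** Let $p=12\bar k/(\kappa n)$ and $q=12\bar l/(\kappa n)$. Draw $n\times N$ matrices $A,B$ with independent entries, distributed as $\mathrm{Bernoulli}(p)-p$ and $\mathrm{Bernoulli}(q)-q$ respectively. The matrix Bernstein inequality [19] gives

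$$\mathbf P(\|A\|_{\rm op}\ge t)\le2n\exp\Big(-\frac{t^2/2}{np+t/3}\Big),$$

and likewise for $B$. Since $np,nq\ge n^{\varepsilon/2}$, the matrices $\bar A=A/(L\sqrt{np})$ and $\bar B=B/(L\sqrt{nq})$ are contractions w.h.p. If they are not, report no clique.

Form $\bar AG\bar B^T$, and add an independent centered Gaussian matrix with covariance $I-\bar A\bar A^T\otimes\bar B\bar B^T$. Given $A$ and $B$, the resulting $n\times n$ matrix $Y$ has identity covariance. Its mean is zero without a clique. With a clique, its mean is

$$\frac{\kappa}{12L^3\sqrt{\bar k\bar l}}\,(A\mathbf 1_{K_1})(B\mathbf 1_{K_2})^T.\tag{C.3}$$

**Step 3: trimming.** For each $k\le i\le n$ and $l\le j\le n$, overwrite the first $i$ rows and first $j$ columns of $Y$ with fresh standard Gaussian noise. Run Algorithm 1 on the result, using the test $\psi(\cdot,S_0)$. Report a clique if any run raises an alarm.

Without a clique, every input is standard Gaussian. By Theorem 3.3(a), the probability of an alarm is at most $n^2e^{-cL^2}\to0$.

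With a clique, $(A\mathbf 1_{K_1})_i=\xi_i-\nu$. Given $K_1$, the $\xi_i$ are independent $\mathrm{Binomial}(|K_1|,p)$ variables with mean $\nu\in[4\bar k/n,12\bar k/n]$. By (C.1), $\nu\le12n^{-2\varepsilon}$ and $n\nu^2\le144kn^{-2\varepsilon}$. The following statements hold w.h.p.

- At least $k$ indices $i>k$ have $\xi_i\ge1$, since their number is binomial with mean at least $3\bar k$.
- $\max_i\xi_i\le L$, since $\mathbf P(\xi_i>L)\le\nu^L$.
- $\sum_i(\xi_i-1)_+^2\le kn^{-\varepsilon}$, by Markov's inequality and $\mathbf E\,\xi_i(\xi_i-1)\le\nu^2$.

Choose $i_*\ge k$ so that exactly $k$ indices beyond $i_*$ have $\xi_i\ge1$, and call this set $I_1$. Let $\tilde a$ be $A\mathbf 1_{K_1}$ with its first $i_*$ entries set to zero.

Beyond $i_*$, the entries of $\tilde a-\mathbf 1_{I_1}$ are $(\xi_i-1)_+-\nu$. Hence $\|\tilde a-\mathbf 1_{I_1}\|=O(n^{-\varepsilon/2}\sqrt k)$, and the average of $\tilde a$ over $I_1$ is $1+O(n^{-\varepsilon})$. Dividing $\tilde a$ by that average gives a $k$-profile. The same argument for the columns gives an index $j_*$ and an $l$-profile.

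The indices $i_*,j_*$ depend only on $A,B,K_1,K_2$. Given these, by (C.3) and Lemma C.1, the run $(i_*,j_*)$ has input $\mathcal N(\lambda h,I)$ for a rival $h$, with

$$\lambda=(1+o(1))\frac{\kappa\sqrt{kl}}{12L^3\sqrt{\bar k\bar l}}\ \ge\ \frac{n^{\varepsilon/2}\,\theta}{13L^3}.$$

Thus $\theta L^4\le\lambda\le n$, and by Theorem 3.3(b) this run raises an alarm w.h.p. Both error probabilities tend to zero, contradicting Hypothesis PC. ∎

### D Proof of Theorem 4.1

**Part (a).** Here $\theta\le n^{-\varepsilon}\min(k,n/k)$, and (2.2) holds. We repeat the proof in Appendix C with a different spreading matrix. Put

$$r=\lceil n^{\varepsilon/2}\max(1,k^2/n)\rceil,\qquad N=\lfloor n/r\rfloor,\qquad\kappa=\lceil9k/r\rceil.$$

Then $k/r\ge n^{\varepsilon/2}\theta/2$ and $\kappa^2/N=O(n^{-\varepsilon/2})$. So $n$ is polynomially bounded in $N$, and Hypothesis PC applies to cliques of size $\kappa$ in graphs on $2N$ vertices.

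In step 2, take $\bar A=\bar B=(I_N\otimes\mathbf 1_r)/\sqrt r$, padded with zero rows, where $\mathbf 1_r$ is the all-ones vector of length $r$. This matrix is a contraction. With a clique, w.h.p. the mean of $Y$ is $1/(rL)$ on a block with at least $3k$ rows and $3k$ columns, and zero elsewhere.

Some run in step 3 therefore has mean $\lambda v_{S_1}$. Here $S_1\in\mathscr S$ shares no row or column with $S_0$, and $\lambda=k/(rL)\in[\theta L^4,n]$. By Lemma C.1, $h=v_{S_1}$ is a rival. The means in Definition 3.1 are positive multiples of $v_{S_1}$, so a model-selective test is valid against $h$. Theorem 3.3 gives the same contradiction as before.

**Part (b).** Theorem 2.1(b) covers $\mu\ge30\sqrt L$. For the other case, let $\hat\theta=k^{-1}\sum_{i,j}X_{ij}$ and $z=\sqrt{2\log(2/\alpha)}$. Reject when

$$T_S\ge\frac{\hat\theta+zn/k}{\sqrt2}+9\sqrt{kL}+z.$$

Under (1.2), $T_{S_0}=\theta+O_P(1)$ and $\hat\theta=\theta+O_P(n/k)$. Since $n/k=o(\theta)$ and $1/\sqrt2+9/40<1$, the power tends to one.

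To check validity, let $M=\theta_1v_{S_1}$ with $\langle v_S,M\rangle=0$. Then either $\theta_1=0$, or $S$ and $S_1$ share no entry. Adding a constant to all entries of $X$ does not change $\hat S$. Hence $\hat\theta\sim\mathcal N(\theta_1,n^2/k^2)$ is independent of $\mathcal E_S$, and

$$\mathbf P_M(\hat\theta+zn/k<\theta_1\mid\mathcal E_S)\le\alpha/2.$$

It remains to show that $\mathbf P_M(T_S\ge u+z\mid\mathcal E_S)\le\alpha/2$, where $u=\theta_1/\sqrt2+9\sqrt{kL}$. Consider the mean

$$M'=\tfrac{\theta_1}2(v_S+v_{S_1})+9\sqrt{kL}\,v_S.$$

If $\theta_1>0$, then $\langle v_{S'},v_S+v_{S_1}\rangle\le1$ for every $S'$, with equality at $S'=S$. So in either case

$$\langle v_{S'}-v_S,M'\rangle\le-9\sqrt{kL}\,\big(1-\langle v_{S'},v_S\rangle\big).$$

Lemma A.1 and (2.1) give $\mathbf P_{M'}(\mathcal E_S)\ge\frac12$. Since $\|M'-M\|\le u$, the Neyman–Pearson lemma gives $\mathbf P_M(\mathcal E_S)\ge\bar\Phi(u)$. Under $M$ we have $T_S\sim\mathcal N(0,1)$, and therefore

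$$\mathbf P_M(T_S\ge u+z\mid\mathcal E_S)\le\frac{\bar\Phi(u+z)}{\bar\Phi(u)}\le\frac\alpha2.\qquad∎$$
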